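\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\KCE}{\mathrm{KCE}}
\newcommand{\SKCE}{\mathrm{SKCE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{\mathcal{P}}

\title{Calibration errors in multi-class classification:\\ Unbiased estimation at the optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two standard measures of multi-class calibration are expensive in different ways. The usual root-$n$ estimator of the kernel calibration error takes quadratic time, and the expected calibration error needs a number of labels that grows with the number of bins. We show that these are two forms of one estimation problem, and we determine its cost up to a constant factor. A single unbiased estimator of the squared error yields root-$n$ accuracy at expected cost $O(n\log n)$, for every number of classes and every distribution. For the kernel calibration error the cost counts evaluations of random features. This covers Gaussian and Laplacian kernels of any bandwidth, and carries over to the maximum mean discrepancy. For the binned expected calibration error with squared Euclidean distance the cost counts labels, requested for selected unlabeled inputs, and is independent of the number of bins. In both settings we prove that no adaptive procedure can remove the logarithm, even if it only has to test whether the model is calibrated.
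\end{abstract}

\section{Introduction}

Suppose a hospital is offered a model that looks at a photograph of a skin lesion and returns probabilities for twenty diagnoses. Before these numbers influence any decision, the hospital wants to know whether they can be taken at face value. Among the cases that receive the same vector of probabilities, the diagnoses should occur in those proportions. This property is called strong calibration \citep{vaicenavicius19}. Checking it has two costs: specialists must supply labels, and a computer must turn predictions and labels into a statistic. How much of each is really needed?

\citet{widmann19} placed the measures of strong calibration in a common framework and encountered both costs. The expected calibration error (ECE) is estimated by binning the probability simplex, and with many classes most bins receive too few labels. They therefore introduced the kernel calibration error (KCE), whose square has unbiased estimators. The accurate one sums over all pairs of data points. The one that runs in linear time gives much weaker tests. They proposed that estimators be judged by the precision they deliver for a given amount of work.

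Both obstacles have been studied since. With $B$ bins, the number of labels needed by the debiased ECE estimator grows like $\sqrt B$ \citep{kumar19}. Minimax rates for testing deteriorate with the number of classes \citep{lee23}, and recognizing that a model is far from calibrated can take exponentially many labeled samples \citep{gopalan24}.

The computational obstacle is shared with kernel two-sample tests \citep{gretton12}. Block and incomplete statistics need quadratic time to keep the power of the full test \citep{domingo23}. Compression achieves near-linear time under tail assumptions, but for the Gaussian kernel the power of the logarithm grows with the dimension \citep{domingo23}. The savings of Nystr\"om methods depend on the decay of a covariance spectrum \citep{chatalic25,kalinke26}. Oblivious sketches of the Gaussian kernel depend polynomially on the ratio of data radius to bandwidth \citep{ahle20}. For random Fourier features, \citet{choi24} obtain the root-$n$ separation rate in quadratic time in general, and faster on restricted classes of distributions. See \citet{choi26} for further recent work on sub-quadratic tests.

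\section{Our contribution}

We observe that the squared KCE and the ECE with squared Euclidean distance both have the form $V=\E\|\E[A\mid\omega]\|^2$. In the first case $\omega$ is a random feature, and drawing $A$ costs computation. In the second case $\omega$ is a bin, and drawing $A$ costs a label. We prove that the optimal number of draws for estimating $\sqrt V$ to accuracy $\varepsilon$ is
\[
\Theta\big(\varepsilon^{-2}\log(1/\varepsilon)\big),
\]
and that it is attained through an unbiased estimator of $V$.

For the KCE with $m$ classes and a Gaussian or Laplacian kernel, this gives root-$n$ accuracy in expected time $O(mn\log n)$, one logarithm more than it takes to read the predictions. Nothing is assumed about the distribution or the bandwidth. The conditional mean of our estimator given the data is exactly the quadratic estimator. With any budget that grows faster than $n\log n$, the two have the same limit distributions. For the binned ECE, we obtain root-$n$ accuracy from $O(n\log n)$ labels, however many classes and bins there are. The size of the partition then affects only the number of \emph{unlabeled} inputs.

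Several ingredients have a history. Dividing a budget between many rough and a few careful measurements is the work investment strategy of \citet{levin87}, refined by \citet{berman14} and used to test collections of distributions by \citet{levi13} and \citet{diakonikolas16}. For merely testing $V=0$, it already gives $\varepsilon^{-2}$ times a power of $\log(1/\varepsilon)$. Adaptive multilevel methods for nested expectations \citep{giles19} allocate their budget in a similar way. Discarding a coin when a random walk turns against it is a known device for finding or counting biased coins \citep{chandrasekaran14,jamieson16,leevaliant21}. Active labeling was applied to calibration in a Bayesian setting by \citet{ji21}. To our knowledge, the unbiased estimator with a single logarithm, the proof that this logarithm is necessary, and the consequences for kernel statistics and the ECE are new.

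\section{Background}

We first fix the notation. All proofs are collected in the appendix.

\subsection{Probabilistic setting}

Let $X$ be an input and $Y\in\{1,\dots,m\}$ its label. A model $g$ maps inputs to the probability simplex $\Delta^m\subset\R^m$. Its residual is $\delta=e_Y-g(X)$, where $e_y$ is the $y$th unit vector. The model is \emph{calibrated} (in the strong sense) if $\E[\delta\mid g(X)]=0$ almost surely. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\TV}=\frac12\|\cdot\|_1$, and $x_+=\max\{x,0\}$. Note that $\|\delta\|^2\le2$.

\subsection{Expected calibration error}

We use the ECE with respect to the squared Euclidean distance. For a Borel partition $\cP$ of $\Delta^m$ into $B$ bins, let $\cP(s)$ be the bin that contains $s$, and put
\[
\ECE=\E\big\|\E[\delta\mid g(X)]\big\|^2,\qquad
\ECE_{\cP}=\E\big\|\E[\delta\mid \cP(g(X))]\big\|^2 .
\]
The binned error has a concrete unit: it is the reduction in Brier score achieved by the best additive correction that is constant on bins. We have $\ECE_\cP\le\ECE$, with equality if $g$ takes at most one value in each bin. Since continuous functions are dense in $L^2$, $\ECE_\cP\to\ECE$ as the largest bin diameter tends to zero.

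\subsection{Matrix-valued kernels and random features}

Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ be an i.i.d.\ sample with residuals $\delta_i$. For a kernel $k\colon\Delta^m\times\Delta^m\to\R^{m\times m}$ put $h_{i,j}=\delta_i^\top k(g(X_i),g(X_j))\delta_j$. The squared kernel calibration error of \citet{widmann19} and its quadratic unbiased estimator are
\[
\SKCE=\KCE^2=\E\,h_{1,2},\qquad U=\binom n2^{-1}\sum_{i<j}h_{i,j}.
\]

\begin{definition}
The kernel $k$ has \emph{random features bounded by $K$} if $k(s,t)=\E[\Phi_\omega(s)^\top\Phi_\omega(t)]$ for a random element $\omega$ and jointly measurable matrices $\Phi_\omega(s)\in\R^{d\times m}$ with $\|\Phi_\omega(s)\|_{\mathrm{op}}^2\le K$.
\end{definition}

Let $k(s,t)=\kappa(s-t)\mathbf I_m$, where $\kappa$ is a continuous positive definite function with $\kappa(0)=1$. Bochner's theorem gives such features with $K=1$ \citep{rahimi07}, namely
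\begin{equation}\label{eq:fourier}
\Phi_\omega(s)u=\big(\cos(\omega^\top s)\,u,\ \sin(\omega^\top s)\,u\big)\in\R^{2m}.
\end{equation}
For the Gaussian kernel $\omega$ is Gaussian. For the Laplacian kernel $\exp(-\|s-t\|_{\TV}/\nu)\mathbf I_m$ used by \citet{widmann19}, the coordinates of $\omega$ are independent Cauchy variables of scale $1/(2\nu)$. In both cases drawing or evaluating a feature takes $O(m)$ operations.

\section{Unification of estimation problems}\label{sec:nested}

\begin{definition}
In a \emph{nested problem} we can draw independent copies of a random \emph{unit} $\omega$. For each unit we can draw conditionally i.i.d.\ copies of a bounded random vector $A$, called \emph{observations}. The target is
\[
V=\E\|\theta(\omega)\|^2,\qquad\theta(\omega)=\E[A\mid\omega],
\]
and the \emph{cost} is the total number of observations. A number $\sigma>0$ is \emph{admissible} if two observations $A,A'$ of one unit satisfy $\E[\langle A,A'\rangle^2\mid\omega]\le\sigma^2$ almost surely.
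\end{definition}

Every upper bound on $\|A\|^2$ is admissible.

\subsection{Kernel calibration error}

Let the unit be a random feature, and let $A=\Phi_\omega(g(X))\delta$ for a data point $(X,Y)$. Then $V=\E\langle A,A'\rangle=\SKCE$, and $\sigma=2K$ is admissible. One observation is one evaluation of a feature. On a given data set all units have to share the same $n$ points. Theorem~\ref{thm:kernel} takes this into account.

\subsection{Expected calibration error}\label{sec:ece}

Let the unit be the bin $\cP(g(X))$ of a new unlabeled input. To observe it, draw unlabeled inputs until one falls into the same bin, request its label, and return its residual. Then $V=\ECE_\cP$, and $\sigma=2$ is admissible. One observation is one label.

\subsection{Distance to the ideal model}\label{sec:ideal}

Suppose that an input can be labeled repeatedly by conditionally independent annotators. Taking the input as the unit gives $V=\E\|\E[e_Y\mid X]-g(X)\|^2$, the epistemic part of the Brier score. Unbiased estimators based on a preset number of observations per unit are known for this quantity \citep{mimori21} and for the variance of a conditional expectation \citep{sun11}. Our results determine how the observations should be allocated.

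\section{Calibration error estimators}

\subsection{The harmonic estimator}

A value $V\approx1/n$ can arise because every unit has $\|\theta\|^2\approx1/n$. It can also arise because one unit in $n$ has $\|\theta\|^2\approx1$. The first case calls for a few units with $n$ observations each, and the second for $n$ units with a few observations each. We cover these and all intermediate cases by giving the $i$th unit about $n/i$ observations, which makes the cost a harmonic sum. The difficulty is to suppress the noise of the thinly observed units without introducing bias or a second logarithm.

Fix integers $R\ge n\ge10$ and a number $\sigma>0$. Put $J=\lfloor\log_2(n/10)\rfloor$ and $R_j=\lceil R2^{-j}\rceil$.

\begin{enumerate}
\item A \emph{trial of level $j$} takes $2^{j+1}$ new observations of a unit. It returns the inner product $W$ of the means of the two halves, and is a \emph{success} if $W>8\sigma2^{-j}$.

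\item The \emph{screening of level $j<J$} runs trials of level $j$ one after another. It is \emph{aborted} as soon as, after some trial, at most half of its trials have been successes. It is \emph{passed} if it survives $2(J-j)$ trials.

\item Screenings are run in the order $j=0,1,\dots$ until one is passed. The \emph{level} $\ell$ of the unit is the index of that screening, and $\ell=J$ if none is passed.

\item To generate $T_j$, for $0\le j\le J$, draw a new unit and carry out step 3, going no further than screening $\min\{j,J-1\}$. This decides whether $\ell=j$. If so, $T_j$ is the outcome of one new trial of level $j$. Otherwise $T_j=0$.
\end{enumerate}
With independent copies $T_{j,i}$ of $T_j$, the \emph{harmonic estimator} is
\[
T=\sum_{j=0}^J\frac1{R_j}\sum_{i=1}^{R_j}T_{j,i}.
\]

\begin{theorem}[see Appendix~\ref{app:harmonic}]\label{thm:main}
The harmonic estimator is unbiased for $V$. It takes at most $n$ observations of any one unit, and its cost never exceeds $9R\log_2^2n$. If $\sigma$ is admissible, then its expected cost is at most $66R\log_2n$, and
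\[
\Var T\le\frac{384\,\sigma V+160\,\sigma^2/n}{R}.
\]
In this case, for $R=n$ we have $\E(\sqrt{T_+}-\sqrt V)^2\le400\,\sigma/n$.
\end{theorem}

\subsection{Kernel calibration error}

To compute $T$ from a data set $\mathcal D$ of size $n$, each feature reads the data in its own uniformly random order. By Theorem~\ref{thm:main} it never runs out of points. The order is generated one index at a time, so points that are not read cost nothing.

\begin{theorem}[see Appendix~\ref{app:kernel}]\label{thm:kernel}
Let $k$ have random features bounded by $K$. For every $\sigma>0$ and every data set,
\[
\E[T\mid\mathcal D]=U .
\]
In particular, $T$ is unbiased for the $\SKCE$. If $\sigma$ is admissible, for instance if $\sigma=2K$, then $T$ uses at most $66R\log_2n$ feature evaluations in expectation, and
\[
\E(T-U)^2\le\frac{384\,\sigma\,\SKCE+160\,\sigma^2/n}{R},\qquad
\E\big(\sqrt{T_+}-\KCE\big)^2\le\frac{410\,\sigma}{n}.
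\]
\end{theorem}

Table~\ref{tab:estimators} compares $T$ with the unbiased estimators of \citet{widmann19}.

\begin{table}[htbp]
\centering
\caption{Unbiased estimators of the SKCE for Gaussian and Laplacian kernels.}\label{tab:estimators}
\begin{tabular}{lll}\toprule
Estimator & Operations & Worst-case error for the KCE\\\midrule
linear & $O(mn)$ & $n^{-1/4}$\\
quadratic & $O(mn^2)$ & $n^{-1/2}$\\
harmonic, $R=n$ & $O(mn\log n)$ in expectation & $n^{-1/2}$\\\bottomrule
\end{tabular}
\end{table}

With a slightly larger budget, the approximation error is negligible compared with the sampling error.

\begin{corollary}[see Appendix~\ref{app:kernel}]\label{cor:equivalent}
\textup{(a)} Let $\sigma=2K$ be fixed and $R/n\to\infty$. Then $\sqrt n\,(T-U)\to0$ in $L^2$. Moreover, $n(T-U)\to0$ in $L^2$ along every sequence of distributions for which $n\,\SKCE$ is bounded, and in particular for calibrated models.

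\textup{(b)} If $\sigma$ is admissible and $\sigma^2\le\rho\,\E h_{1,2}^2$, then $\E(T-U)^2\le200\rho\,(n/R)\,\E U^2$.
\end{corollary}

By (a), $T$ inherits the limit distributions of $U$ under the null hypothesis, under local alternatives, and under fixed alternatives. Part (b) is useful when the variance of $U$ is far below its worst-case bound, as it often is with many classes. For the features \eqref{eq:fourier} the choice $\sigma^2=\E\langle\delta_1,\delta_2\rangle^2$ is admissible. For the Laplacian kernel it gives $\rho=e^{2/\nu}$ for every $m$. This refinement requires that moment to be known up to a constant factor.

The proof of Theorem~\ref{thm:kernel} uses nothing specific to calibration. For a translation-invariant kernel on $\R^d$, put $\phi_\omega(x)=(\cos\omega^\top x,\sin\omega^\top x)$ and $A=\phi_\omega(Z)-\phi_\omega(Z')$, where $Z$ and $Z'$ come from two distributions. Then $V$ is their squared maximum mean discrepancy, $U$ is the U-statistic of \citet{gretton12}, and $\sigma=4$ is admissible. Hence the Gaussian or Laplacian maximum mean discrepancy can be estimated at the root-$n$ rate in expected time $O(dn\log n)$, for every dimension, bandwidth and pair of distributions.

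\subsection{Expected calibration error}

\begin{theorem}[see Appendix~\ref{app:ece}]\label{thm:ece}
In the setting of Section~\ref{sec:ece}, let $R=n$ and $\sigma=2$. For every distribution, number of classes and partition, $T$ is unbiased for $\ECE_\cP$ and
\[
\E\big(\sqrt{T_+}-\sqrt{\ECE_\cP}\big)^2\le800/n .
\]
In expectation it requests at most $66\,n\log_2n$ labels and draws $O(Bn\log n)$ unlabeled inputs. The same unbiasedness, error bound and label bound hold for the target of Section~\ref{sec:ideal}.
\end{theorem}

The binning error can therefore be reduced without paying for more labels. Markov's inequality also gives a distribution-free confidence interval for $\sqrt{\ECE_\cP}$, with level $1-\alpha$ and half-width $\sqrt{800/(\alpha n)}$.

\begin{corollary}[see Appendix~\ref{app:ece}]\label{cor:distance}
Let $0<\varepsilon\le1$. Given enough unlabeled inputs, $O(m\varepsilon^{-2}\log(m/\varepsilon))$ labels in expectation suffice to distinguish, with error probabilities at most $1/4$, a calibrated model from a model $g$ with $\E\|g(X)-\tilde g(X)\|_{\TV}\ge\varepsilon$ for every calibrated $\tilde g$.
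\end{corollary}

From i.i.d.\ labeled data this task takes exponentially many samples in $m$, even for constant $\varepsilon$ \citep{gopalan24}. That bound still applies to the number of unlabeled inputs.

\section{Calibration tests}

\subsection{Valid p-values}

We combine the kernel estimator with a classical Monte Carlo test \citep{dwass57}. Keep the predictions fixed, draw new labels from them, and compute the estimator again with new randomness. Repeating this $S$ times gives $T^{(1)},\dots,T^{(S)}$. Put
\[
\hat p=\frac{1+\#\{s:T^{(s)}\ge T\}}{S+1}.
\]

\begin{theorem}[see Appendix~\ref{app:kernel}]\label{thm:test}
Let $k$ have random features bounded by $K$, and let $R=n$, $\sigma=2K$ and $S=\lceil1/\alpha\rceil$. If $g$ is calibrated, then $\Prob[\hat p\le\alpha]\le\alpha$. For each $\beta>0$ there is a constant $C_{\alpha,\beta}$, depending on nothing else, such that $\Prob[\hat p\le\alpha]\ge1-\beta$ whenever $\KCE\ge C_{\alpha,\beta}\sqrt{K/n}$. The test uses $O(\alpha^{-1}n\log n)$ feature evaluations in expectation.
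\end{theorem}

\subsection{Lower bounds}

We consider two kinds of access. In the \emph{label setting}, a test knows the distribution of the predictions and pays for each label. It may request labels from any bin. In the \emph{feature setting}, a test receives a labeled data set of any fixed size. It may draw features, bounded by $K=1$, and pays for each evaluation of $\Phi_\omega$ at a point of its choice. These evaluations are its only access to the features and the kernel.

A test is \emph{non-adaptive} if the number of observations of each unit is chosen before any observation is made. It is \emph{balanced} if it uses a fixed number of units with the same fixed number of observations each. In the label setting, it is \emph{passive} if the labeled inputs form an i.i.d.\ sample of fixed size.

\begin{theorem}[see Appendix~\ref{app:lower}]\label{thm:lower}
There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all $m\ge2$ and $0<\varepsilon\le\varepsilon_0$. Consider the feature setting, or the label setting for a suitable model with $B$ equally likely predictions in distinct bins, where $B\ge4/\varepsilon^2$ is arbitrary. Suppose that a test accepts every calibrated instance, and rejects every instance with $\sqrt V\ge\varepsilon$, each with probability at least $2/3$. Then on some calibrated instance its expected cost is at least
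\[
c\,\varepsilon^{-2}\log(1/\varepsilon).
\]
The bound increases to $c\,\varepsilon^{-2}\log^2(1/\varepsilon)$ for non-adaptive tests, to $c\,\varepsilon^{-3}$ for balanced tests, and to $c\sqrt B\,\varepsilon^{-2}$ for passive tests.
\end{theorem}

The logarithm arises because miscalibration can hide at any of $\log(1/\varepsilon)$ scales, while each observation can be useful at only six of them.

An estimator of $\sqrt V$ with root mean squared error $\varepsilon/4$ yields such a test, so the bounds also apply to estimation. They are matched by Theorem~\ref{thm:main} and by the two variants at the end of Appendix~\ref{app:harmonic}. Table~\ref{tab:cost} summarizes the result.

\begin{table}[htbp]
\centering
\caption{Optimal worst-case cost of estimating $\sqrt V$ with root mean squared error $\varepsilon$ in nested problems with $\|A\|^2\le2$.}\label{tab:cost}
\begin{tabular}{ll}\toprule
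Allocation & Cost\\\midrule
balanced & $\Theta(\varepsilon^{-3})$\\
non-adaptive & $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$\\
adaptive & $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The quadratic running time of the KCE and the label requirement of the ECE have a common cause: effort is spread evenly over features or bins. With a harmonic allocation and sequential screening, both can be estimated at the root-$n$ rate at cost $n\log n$, from unbiased estimators of the squared errors. This cost is optimal.

Some limits should be kept in mind. The lower bound for features treats them as a black box, so it does not exclude a faster algorithm for one particular kernel. At very small bandwidths the quadratic estimator can be much more accurate than its worst-case bound, and we do not match it there. The label results concern the squared Euclidean distance and a chosen partition, and fine partitions need many unlabeled inputs. Finally, our constants are large and we report no experiments. Finding practical thresholds for the screening is a natural next step.

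\appendix

\section{The harmonic estimator}\label{app:harmonic}

In the first two lemmas $\sigma$ is admissible, and all probabilities are conditional on a fixed unit $\omega$. Put $z=\|\theta(\omega)\|^2$ and $x_j=2^jz/\sigma$.

\begin{lemma}[One trial]\label{lem:trial}
We have $x_0\le1$. For a trial of level $j$, the variable $2^jW/\sigma$ has mean $x_j$ and variance at most $2x_j+1$.
\end{lemma}

\begin{proof}
Let $\Gamma=\E[AA^\top]$ and $\Sigma=\Gamma-\theta\theta^\top$. Then $\tr\Gamma^2=\E\langle A,A'\rangle^2\le\sigma^2$. Both $\theta\theta^\top$ and $\Sigma$ lie between $0$ and $\Gamma$ in the positive semi-definite order. Hence $z\le\sigma$, $\|\Sigma\|_{\mathrm{op}}\le\sigma$ and $\tr\Sigma^2\le\sigma^2$. The two sample means in a trial are independent, with mean $\theta$ and covariance $2^{-j}\Sigma$. So $\E W=z$ and
\[
\Var W=2\cdot2^{-j}\theta^\top\Sigma\theta+4^{-j}\tr\Sigma^2\le2\cdot2^{-j}\sigma z+4^{-j}\sigma^2.\qedhere
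\]
\end{proof}

\begin{lemma}[Screening]\label{lem:screen}
Run step 3 to its end, and let $N_j$ be the number of trials in screening $j$, with $N_j=0$ if it is not reached. Then
\begin{enumerate}
\item[\textup{(i)}] $\Prob[\ell=j]\le4^{-(J-j)}$ whenever $x_j<1$;
\item[\textup{(ii)}] $\E\,x_\ell\le96$;
\item[\textup{(iii)}] $\sum_{j<J}\E N_j\le15J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_j<1$. By Lemma~\ref{lem:trial} and Chebyshev's inequality, a trial succeeds with probability at most $3/49<1/16$. Surviving $t\ge1$ trials requires more than $t/2$ successes, which has probability at most $2^t16^{-t/2}=2^{-t}$. This proves (i) for $j<J$, and (i) is trivial for $j=J$. It also gives $\E N_j\le\sum_{t\ge0}2^{-t}=2$. If $z=0$ we are done, so assume $z>0$.

Let $x_j\ge32$. A trial fails with probability
\[
q\le\frac{2x_j+1}{(x_j-8)^2}\le\frac{65}{576}<\frac18 .
\]
The screening is aborted only if the first trial fails, or if it succeeds and the number of successes minus the number of failures later returns to zero. By the gambler's ruin formula this has probability at most $q+(1-q)\frac q{1-q}\le\frac14$.

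Let $j_*$ be the smallest integer $j\ge0$ with $x_j\ge32$. Since $x_0\le1$, we have $x_{j_*}<64$. The screenings use independent observations, so $\Prob[\ell\ge j_*+i]\le4^{-i}$ for $i\ge0$. Therefore
\[
\E\,x_\ell\le64\,\E\,2^{(\ell-j_*)_+}\le64\Big(1+\sum_{i\ge1}2^{i-1}4^{-i}\Big)=96 .
\]

For (iii), the levels with $x_j<1$ contribute at most $2J$. At most five levels satisfy $1\le x_j<32$, and each contributes at most $2J$. The remaining levels contribute at most $2J\sum_{i\ge0}4^{-i}=8J/3$.
\end{proof}

\begin{lemma}[Square roots]\label{lem:root}
If $\E(T-V)^2\le aV+b$ with $a,V\ge0$ and $b>0$, then $\E(\sqrt{T_+}-\sqrt V)^2\le a+\sqrt b$.
\end{lemma}

\begin{proof}
If $V\ge\sqrt b$, use $(\sqrt{T_+}-\sqrt V)^2\le(T-V)^2/V$. Otherwise use $(\sqrt{T_+}-\sqrt V)^2\le|T-V|$, whose mean is at most $(a\sqrt b+b)^{1/2}\le a+\sqrt b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
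Given $\omega$, the final trial is independent of the screenings. Thus $\E[T_j\mid\omega]=z\,\Prob[\ell=j\mid\omega]$, and summing over $j$ gives $\E T=V$. This step does not use admissibility. The number of observations of one unit is at most
\[
\sum_{j<J}2^{j+1}\cdot2(J-j)+2^{J+1}\le10\cdot2^J\le n .
\]

\emph{Variance.} By Lemma~\ref{lem:trial}, $\E[T_j^2\mid\omega]\le\Prob[\ell=j\mid\omega]\,\sigma^24^{-j}(1+x_j)^2$. Hence
\[
\sum_j\frac{\E[T_j^2\mid\omega]}{R_j}\le\frac1R\sum_j\Prob[\ell=j\mid\omega]\,\sigma^22^{-j}(1+x_j)^2 .
\]
Consider the sum on the right. By Lemma~\ref{lem:screen}(i) and $2^J>n/20$, its terms with $x_j<1$ add up to at most
\[
4\sigma^2\sum_{j\le J}4^{-(J-j)}2^{-j}\le8\sigma^22^{-J}\le160\sigma^2/n .
\]
If $x_j\ge1$, then $\sigma^22^{-j}(1+x_j)^2\le4\sigma zx_j$. By Lemma~\ref{lem:screen}(ii), these terms add up to at most $384\sigma z$. Averaging over $\omega$ gives
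\begin{equation}\label{eq:moments}
\sum_j\frac{\E T_j^2}{R_j}\le\frac{384\sigma V+160\sigma^2/n}{R}.
\end{equation}
By independence the left side bounds $\Var T$. For $R=n$, Lemma~\ref{lem:root} gives the last claim, since $384+\sqrt{160}<400$.

\emph{Cost.} Since $R2^{-j}\ge10$, we have $R_j\le1.1R2^{-j}$. Let $c_j(\omega)$ be the expected cost of $T_j$ given $\omega$. Then
\[
c_j(\omega)=\sum_{i\le\min\{j,J-1\}}2^{i+1}\E[N_i\mid\omega]+2^{j+1}\Prob[\ell=j\mid\omega].
\]
Exchanging the sums and using Lemma~\ref{lem:screen}(iii) and $J\le\log_2n-3$, we obtain for almost every $\omega$
\begin{equation}\label{eq:cost}
\sum_jR_jc_j(\omega)\le1.1R\,(4\cdot15J+2)\le66R\log_2n .
\end{equation}
Finally, $T_j$ never uses more than $(8J+2)2^j$ observations. So the cost is always at most $1.1R(J+1)(8J+2)\le9R\log_2^2n$.
\end{proof}

Two variants give the remaining upper bounds in Table~\ref{tab:cost}. Drawing $(8J+2)2^j$ observations in advance for each copy of $T_j$ makes the harmonic estimator non-adaptive, at cost $O(n\log^2n)$ when $R=n$. For a balanced estimator, take $N^2$ units, and average over them the inner product of two independent means of $N$ observations. This is unbiased and costs $2N^3$. By the proof of Lemma~\ref{lem:trial}, its variance is at most
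\[
N^{-2}\,\E(z+\sigma/N)^2\le2\sigma V/N^2+2\sigma^2/N^4 .
\]
By Lemma~\ref{lem:root}, it estimates $\sqrt V$ with mean squared error at most $4\sigma/N^2$.

\section{Kernel calibration error}\label{app:kernel}

Here $V=\SKCE$, and $Z_i=(X_i,Y_i)$ denotes a data point.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Each feature reads at most $n$ distinct points, in an order that is independent of the data. Thus each $T_{j,i}$, together with its cost, has the same marginal distribution as in Appendix~\ref{app:harmonic}. It follows that $\E T=\SKCE$ for every distribution of the data and every $\sigma$. If $\sigma$ is admissible, then \eqref{eq:moments} and \eqref{eq:cost} hold as well.

To identify the conditional mean we use the uniqueness argument of \citet{halmos46}. Fix $\sigma$, and let $f(z_1,\dots,z_n)$ be the value of $\E[T\mid\mathcal D]-U$ on the data set $(z_1,\dots,z_n)$. This function is symmetric because the orders are uniform. Its mean is zero for i.i.d.\ data from any distribution. Taking the distribution with weights $w_1,\dots,w_n$ on $z_1,\dots,z_n$ gives
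\[
\sum_{i_1,\dots,i_n}w_{i_1}\cdots w_{i_n}f(z_{i_1},\dots,z_{i_n})=0 .
\]
By homogeneity this polynomial vanishes for all $w\ge0$. Its coefficient of $w_1\cdots w_n$ is $n!\,f(z_1,\dots,z_n)$, so $f=0$.

Given $\mathcal D$, the $T_{j,i}$ are independent. Hence
\[
\E(T-U)^2=\E\Var(T\mid\mathcal D)\le\sum_j\E T_j^2/R_j,
\]
and \eqref{eq:moments} gives the first bound.

For the second bound we use the variance formula of \citet{hoeffding48},
\begin{equation}\label{eq:hoeffding}
\Var U=\frac{4(n-2)\Var(\E[h_{1,2}\mid Z_1])+2\Var h_{1,2}}{n(n-1)}.
\end{equation}
Let $a_i$ be the function $\omega\mapsto\Phi_\omega(g(X_i))\delta_i$, viewed in the $L^2$ space of the law of $\omega$. Then $h_{1,2}=\langle a_1,a_2\rangle$ and $\|\E a_1\|^2=V$. The operator $\E[a_1\otimes a_1]$ has squared Hilbert--Schmidt norm $\E h_{1,2}^2$, which is at most $\sigma^2$ by Jensen's inequality. Consequently
\[
\Var(\E[h_{1,2}\mid Z_1])\le\E\langle a_1,\E a_2\rangle^2\le\sigma V,
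\]
and $\Var U\le4\sigma V/n+3\sigma^2/n^2$. Since $R\ge n$,
\begin{equation}\label{eq:total}
\Var T=\Var U+\E(T-U)^2\le388\,\sigma V/n+163\,\sigma^2/n^2 .
\end{equation}
Lemma~\ref{lem:root} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equivalent}]
Part (a) follows by multiplying the first bound of Theorem~\ref{thm:kernel} by $n$ or by $n^2$, and using $V\le\sigma$.

In (b) we have $\rho\ge1$, because $\E h_{1,2}^2\le\sigma^2$. By \eqref{eq:hoeffding} and $n\ge10$,
\[
\E U^2\ge V^2+\frac{2(\E h_{1,2}^2-V^2)}{n^2}\ge0.98\,V^2+\frac{2\sigma^2}{\rho n^2}.
\]
Therefore $384\sigma V/n+160\sigma^2/n^2\le192V^2+352\sigma^2/n^2\le200\rho\,\E U^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The estimator depends on the data only through predictions and labels. If $g$ is calibrated, then given the predictions the labels are independent with distributions $g(X_i)$. So $T,T^{(1)},\dots,T^{(S)}$ are exchangeable, which proves the first claim.

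In general, each resampled data set is an i.i.d.\ sample from a distribution for which $g$ is calibrated. Thus $T^{(s)}$ has mean zero and satisfies \eqref{eq:total} with $V=0$. The test rejects if $T>V/2$ and all $T^{(s)}<V/2$. By Chebyshev's inequality,
\[
\Prob[\hat p>\alpha]\le\frac{1552\,\sigma}{nV}+\frac{652(S+1)\sigma^2}{n^2V^2}.
\]
This is at most $\beta$ once $nV/K$ exceeds a constant that depends only on $\alpha$ and $\beta$. The cost bound follows from Theorem~\ref{thm:kernel}.
\end{proof}

\section{Expected calibration error}\label{app:ece}

\begin{proof}[Proof of Theorem~\ref{thm:ece}]
Everything except the number of unlabeled inputs is Theorem~\ref{thm:main} with $\sigma=2$. Let $\mu(\omega)>0$ be the probability of bin $\omega$. Given the past, each requested observation of this bin uses $1/\mu(\omega)$ inputs in expectation. By \eqref{eq:cost}, the expected total is
\[
\sum_jR_j\Big(1+\sum_\omega\mu(\omega)\frac{c_j(\omega)}{\mu(\omega)}\Big)\le2.2\,n+66\,Bn\log_2n.\qedhere
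\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:distance}]
Choose bins of total variation diameter at most $\varepsilon/2$. The model $\tilde g(X)=\E[e_Y\mid\cP(g(X))]$ is calibrated, by the tower property. Comparing both models with $\E[g(X)\mid\cP(g(X))]$ and using the Cauchy--Schwarz inequality gives
\[
\E\|g(X)-\tilde g(X)\|_{\TV}\le\frac\varepsilon2+\frac12\sqrt{m\,\ECE_\cP}.
\]
So it suffices to distinguish $\ECE_\cP=0$ from $\sqrt{\ECE_\cP}\ge\varepsilon/\sqrt m$. By Theorem~\ref{thm:ece} and Markov's inequality, $n=O(m/\varepsilon^2)$ achieves this.
\end{proof}

\section{Lower bounds}\label{app:lower}

We reduce both settings to a problem about coins. Each coin has a known reference distribution on $[-1,1]$ with mean zero. If its \emph{bias} is $b\in[-\frac12,\frac12]$, its flips $\xi$ are independent and have density $1+b\xi$ with respect to that distribution. A procedure flips coins of its choice. Its \emph{transcript} consists of its own randomness and all outcomes. Let $P_0$ be the law of the transcript when all biases are zero, and let $P_\lambda$ be its law when the biases are i.i.d.\ with distribution $\lambda$.

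For small $\eta>0$ put $M=\lfloor\frac14\log_2(1/\eta)\rfloor$. For $1\le i\le M$, let $\lambda_i$ assign the bias $\gamma_i=2^{-i}$ with probability $p_i=4^i\eta\le\sqrt\eta$, and the bias zero otherwise. Let $\lambda_*$ be uniform on $\{-\sqrt\eta,\sqrt\eta\}$. Under each of these priors $\E b^2=\eta$.

\subsection{Adaptive procedures}

\begin{lemma}[Six scales]\label{lem:six}
Let $\xi_1,\dots,\xi_t\in[-1,1]$ and $L(\gamma)=\prod_s(1+\gamma\xi_s)$. At most six of the numbers $\gamma\in\{2^{-1},2^{-2},\dots\}$ satisfy $4/3<L(\gamma)<3$.
\end{lemma}

\begin{proof}
Put $u=\sum_s\xi_s$ and $v=\sum_s\xi_s^2$. Since $x-x^2\le\log(1+x)\le x-x^2/4$ for $|x|\le1/2$,
\[
\gamma u-\gamma^2v\le\log L(\gamma)\le\gamma u-\gamma^2v/4 .
\]
The set in question is finite, because $L(\gamma)\to1$ as $\gamma\to0$. Suppose it is non-empty, with smallest element $\gamma_-$ and largest element $\gamma_+$. The upper bound gives $\gamma_-u\ge\log(4/3)$ and $\gamma_+v\le4u$. If $8\gamma_-\le\gamma\le\gamma_+/8$, the lower bound therefore gives
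\[
\log L(\gamma)\ge\gamma u/2\ge4\log(4/3)>\log3 .
\]
So the set is contained in $\{\gamma_-,2\gamma_-,4\gamma_-,\gamma_+/4,\gamma_+/2,\gamma_+\}$.
\end{proof}

\begin{lemma}\label{lem:adaptive}
For every procedure that makes at most $Q$ flips there is an $i\le M$ with
\[
\TV(P_0,P_{\lambda_i})\le3\sqrt{\eta^{3/2}Q}+246\,\eta Q/M .
\]
\end{lemma}

\begin{proof}
All expectations are under $P_0$. Fix $i$, and write $\gamma=\gamma_i$ and $p=p_i$, so that $p\gamma^2=\eta$. For a coin $c$, let $L_c$ be the product of $1+\gamma\xi$ over its flips so far. The likelihood ratio of the transcript is the final value of
\[
\Lambda=\prod_c(1-p+pL_c),
\]
and $\TV(P_0,P_{\lambda_i})=\E(1-\Lambda)_+$.

Call a coin \emph{frozen} from the first time at which $L_c\ge3$. Let $L_c^*$ be $L_c$ stopped at that time, so that $L_c^*\le9/2$. Freezing is only a device of the analysis and does not affect the procedure. Let $F$ be the final number of frozen coins, and put $\Lambda^*=\prod_c(1-p+pL_c^*)$.

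\emph{Step 1: coins that are not frozen reveal little.} A flip of such a coin multiplies $\Lambda^*$ by $1+q\gamma\xi$, where
\[
q=\frac{pL_c}{1-p+pL_c}\le\min\{1,3p\}.
\]
A flip of a frozen coin leaves $\Lambda^*$ unchanged. Thus $\Lambda^*$ is a positive martingale with mean one. The inequality $\log(1+x)\ge x-x^2$ gives $\E[-\log\Lambda^*]\le9p^2\gamma^2Q\le9\eta^{3/2}Q$. By Pinsker's inequality,
\[
\E(1-\Lambda^*)_+\le3\sqrt{\eta^{3/2}Q}.
\]
For a frozen coin,
\[
\frac{1-p+pL_c}{1-p+pL_c^*}\ge\frac{1-p}{1-p+pL_c^*}\ge1-\tfrac92p .
\]
Hence $\Lambda\ge\Lambda^*(1-\frac92pF)_+$, which implies $(1-\Lambda)_+\le(1-\Lambda^*)_++\frac92pF$. We conclude that
\begin{equation}\label{eq:frozen}
\TV(P_0,P_{\lambda_i})\le3\sqrt{\eta^{3/2}Q}+\tfrac92\,p\,\E F .
\end{equation}

\emph{Step 2: freezing takes many flips at scale $i$.} Let $Q_i$ count the flips that are made on a coin whose current value $L_c$ lies in $(4/3,3)$. Put $\psi(x)=(x-2)_+^2$. The sum $\sum_c\psi(L_c^*)$ starts at zero, and its final value is at least $F$. It does not change when the flipped coin is frozen or has $L_c\le4/3$, since $\frac43(1+\gamma)\le2$. For any other flip, the inequality $\psi(x+h)\le\psi(x)+\psi'(x)h+h^2$ shows that its conditional expected increase is at most $L_c^2\gamma^2\le9\gamma^2$. Thus $\E F\le9\gamma^2\E Q_i$, and the last term of \eqref{eq:frozen} is at most $41\eta\,\E Q_i$.

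\emph{Step 3: some scale is neglected.} The law $P_0$ does not depend on $i$. By Lemma~\ref{lem:six}, each flip is counted by at most six of $Q_1,\dots,Q_M$. So $\E Q_i\le6Q/M$ for some $i$.
\end{proof}

\subsection{Restricted procedures}

\begin{lemma}\label{lem:coins}
There are absolute constants $c_0,\eta_0>0$ such that the following holds for $\eta\le\eta_0$. Suppose that a procedure makes at most $Q$ flips, and that one of these conditions holds:
\begin{enumerate}
\item[\textup{(a)}] $Q\le c_0\eta^{-1}\log(1/\eta)$;
\item[\textup{(b)}] it is non-adaptive and $Q\le c_0\eta^{-1}\log^2(1/\eta)$;
\item[\textup{(c)}] it is balanced and $Q\le c_0\eta^{-3/2}$;
\item[\textup{(d)}] each flip is made on an independent uniform choice among $B$ coins, and $Q\le c_0\sqrt B/\eta$.
\end{enumerate}
Then $\TV(P_0,P_\lambda)\le1/10$ for some $\lambda\in\{\lambda_1,\dots,\lambda_M,\lambda_*\}$.
\end{lemma}

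\begin{proof}
Case (a) follows from Lemma~\ref{lem:adaptive}. For the other cases we use the squared Hellinger distance $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. It is subadditive over independent coins, and it satisfies $H^2\le\min\{\TV,\chi^2\}$ and $\TV\le\sqrt{2H^2}$. If the allocation is random, then $H^2$ is the average of its conditional values.

(b) For one coin with $N$ flips and the prior $\lambda_i$,
\[
H_i^2\le\min\big\{p_i,\ p_i^2\big(e^{N\gamma_i^2}-1\big)\big\}.
\]
Put $u=\frac14\log(1/\eta)$. If $N\gamma_i^2\le u$, then $H_i^2\le p_i^2N\gamma_i^2e^u\le\eta^{5/4}N$. For the other indices we use $H_i^2\le p_i=\eta N/(N\gamma_i^2)$. These bounds form a geometric series with sum at most $4\eta N/(3u)$. Now sum over the coins and average over $i$. For some $i$, the squared Hellinger distance between the laws of the transcript is at most
\[
\eta Q\Big(\eta^{1/4}+\frac4{3uM}\Big)=O\Big(\frac{\eta Q}{\log^2(1/\eta)}\Big).
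\]

For (c) and (d) we use a standard calculation \citep[cf.][]{paninski08}. For one coin with $N$ flips and the prior $\lambda_*$,
\[
\chi^2\le\sum_{r\ge1}\binom N{2r}\eta^{2r}\le N(N-1)\eta^2\qquad\text{if }N\eta\le1 .
\]
If $N\eta>1$, then $2N(N-1)\eta^2\ge1$. So $H^2\le2N(N-1)\eta^2$ for every $N$.

(c) Suppose that $D$ coins are flipped $N$ times each. Then $\TV(P_0,P_{\lambda_*})\le2N\eta\sqrt D$ and $\TV(P_0,P_{\lambda_1})\le4\eta D$. Hence
\[
\TV(P_0,P_{\lambda_1})\,\TV(P_0,P_{\lambda_*})^2\le16\eta^3Q^2\le16c_0^2,
\]
and one of the two distances is at most $1/10$ if $c_0$ is small.

(d) The numbers $N_c$ of flips satisfy $\E\sum_cN_c(N_c-1)\le Q^2/B$. Hence $\TV(P_0,P_{\lambda_*})\le2\eta Q/\sqrt B\le2c_0$.
\end{proof}

\subsection{Reduction from calibration tests}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\eta=30\varepsilon^2$. We use only the first two classes, and identify the prediction $(t,1-t,0,\dots,0)$ with $t$. In each setting we specify one calibrated instance and turn the test into a procedure for coins.

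Let $\bar Q$ be the expected cost on that instance. In the adaptive and non-adaptive cases, we stop and reject if the cost would exceed $Q=100\bar Q$. By Markov's inequality this increases the rejection probability on the calibrated instance by at most $0.01$, and it does not reduce the power. Balanced and passive tests already have a fixed cost $Q$.

\emph{Label setting.} Let $X$ be uniform on $\{1,\dots,B\}$, with predictions $t_c\in[\frac14,\frac34]$ in distinct bins. Coin $c$ has the outcome $\xi=\mathbf 1\{Y=1\}-t_c$, and its reference distribution is the calibrated one. Each label is one flip. A bias $b_c$ means that $\Prob[Y=1\mid X=c]=t_c+b_ct_c(1-t_c)$, so
\[
V=\frac1B\sum_c2b_c^2t_c^2(1-t_c)^2\ge\frac1{15B}\sum_cb_c^2 .
\]
Under each of our priors, $B^{-1}\sum_cb_c^2$ has mean $\eta$ and variance at most $\eta/(4B)$. It falls below $\eta/2$ with probability at most $1/(B\eta)<0.01$. Otherwise $V\ge\eta/30=\varepsilon^2$. In this example the binned ECE, the ECE and the target of Section~\ref{sec:ideal} coincide.

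\emph{Feature setting.} Let the data set have size $n$, and let the prediction be uniform on a set $G\subset[\frac14,\frac34]$ of $100n^2$ points. Features vanish outside $G$. In the calibrated instance the labels are drawn from the predictions, and $\Phi_\omega(t)=\xi_{\omega,t}\mathbf I_m$ with independent fair signs $\xi_{\omega,t}$.

For the alternative, draw once and independently for each $t\in G$ a label $y(t)$ from the prediction $t$. Put $s(t)=1$ if $y(t)=1$, and $s(t)=-1$ otherwise. Every input with prediction $t$ has the label $y(t)$. A feature consists of a bias $b_\omega\sim\lambda$ and conditionally independent signs $\xi_{\omega,t}$ with mean $b_\omega$, and
\[
\Phi_\omega(t)=s(t)\,\xi_{\omega,t}\,\mathbf I_m .
\]
For every realization of $y$ this defines a kernel with $K=1$. By Jensen's inequality given $b_\omega$,
\[
\SKCE=2\,\E\Big(\frac1{|G|}\sum_{t\in G}\xi_{\omega,t}\,\big|\mathbf 1\{y(t)=1\}-t\big|\Big)^2\ge\frac{2\,\E b_\omega^2}{16}=\frac\eta8\ge\varepsilon^2 .
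\]

A procedure for coins can generate $y$ and the data by itself. It answers the first evaluation at $(\omega,t)$ with $s(t)\xi\,\mathbf I_m$, where $\xi$ is a new flip of coin $\omega$, and repeats that answer when asked again. Under $P_\lambda$ this simulates the random alternative exactly. Under $P_0$ the features are fair signs, independent of the data. The data can then be coupled with a calibrated sample so that they agree unless two predictions coincide, which has probability at most $0.01$.

\emph{Conclusion.} In both settings the procedure rejects with probability at most $1/3+0.02$ under $P_0$. Under $P_\lambda$ it rejects with probability at least $2/3-0.01$, for each of our priors. So $\TV(P_0,P_\lambda)>1/10$ for all of them, and $Q$ must exceed the corresponding bound in Lemma~\ref{lem:coins}. Substituting $\eta=30\varepsilon^2$ gives the four claims.
\end{proof}

\end{document}
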